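\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[bookmarks=true]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\renewcommand{\epsilon}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\RA}{\mathcal{RA}}

\title{Infinite-Horizon Reach-Avoid Sets of Linear Games with a Closed Convex Target or Constraint Need Not Be Borel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The discounted value function of Li, Lee, Sojoudi and Tomlin recovers the \emph{infinite-horizon reach-avoid set} of a discrete-time zero-sum game whose target and constraint sets are both open. We show that neither openness assumption can be dropped, whatever Borel value function is used. Our examples are linear delay lines of large dimension, with one control and one disturbance, each ranging over $[0,1]$. Either the target is a closed convex polytope and there is no constraint, or the constraint is a closed convex polytope and the target is an open half-space. All data are rational. In each class, the rational sections of reach-avoid sets are exactly the \emph{inductive sets} of descriptive set theory. Each class contains a game whose reach-avoid set is not Borel, a game with a cube of winning states from none of which a Borel policy wins, and a game for which Lebesgue measurability of the reach-avoid set is independent of ZFC, if ZFC is consistent. The examples rely on exact data: for all but countably many common shifts of the target and constraint levels, the open and closed problems agree up to a null set.
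\end{abstract}

\section{Introduction}
\label{sec:introduction}

Many safety-critical tasks ask a controller to bring the state to a target while respecting a constraint, whatever a bounded disturbance does. The states from which this is possible form the \emph{reach-avoid set}. Over a finite horizon, this set is obtained from a backward recursion on sets \cite{bertsekas1971} or as a level set of a Hamilton-Jacobi (HJ) value function \cite{margellos2011,fisac2015}.

For the infinite-horizon game in discrete time, Li, Lee, Sojoudi and Tomlin \cite{li2022} introduced a discounted value function whose Bellman backup is a contraction and whose super-zero level set equals the reach-avoid set. The function is Lipschitz continuous when the discount dominates the expansion of the dynamics, and a control policy can be read off from it. This makes it well suited to learning and to certification \cite{li2024}. In both papers the target and the constraint are open sets. Closed sets are a common convention elsewhere \cite{fisac2015,hsu2021}, and \cite{li2022} itself passes to a closed constraint when treating the viability kernel. It is therefore natural to ask for an exact value function in the closed case.

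Two kinds of difficulty are known. The first concerns particular formulas and certificates. Hirsch \emph{et al.} \cite{hirsch2026} show that the zero level set of an HJ value function can contain both winning and losing states. Chatterjee \emph{et al.} \cite[App.~B]{chatterjee2026} give a game with a compact set of adversarial moves that is won in finite but unbounded time, and so has no ranking certificate. Such examples leave room for a better formula.

The second concerns models with discrete choices or tests built in. Games with real moves describe inductive definitions \cite{moschovakis1974}, winning regions of hybrid games need transfinitely many iterations \cite{platzer2015}, and first-order game logic is as expressive as least fixed point logic \cite{abouelwafa2025}. Safety is undecidable for Minkowski games, in which a player selects among several polytopes \cite{leroux2016}. So is reachability for linear systems whose control set is a finite union of affine subspaces; for convex polytopic controls, the same paper proves hardness for the Positivity Problem \cite{fijalkow2019}. Failures of Borel measurability are also familiar in dynamic programming and in games with general measurable data \cite{blackwell1974,bertsekas1978,bousquet2020}. These results leave open whether a linear system with convex polyhedral data, which has no modes or guards, always has a Borel reach-avoid set.

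In this paper, we show that such a system can be as complicated as any semialgebraic game, as soon as one of the two sets is closed. We make three contributions. First, we determine exactly which sets occur as rational sections of its reach-avoid set, already for a delay line with two scalar inputs and rational data. Second, we give the construction behind this result, which turns a game with nonconvex piecewise-linear rules into one with convex data and is valid on a full-dimensional cube of initial states. Third, we obtain examples for which no Borel value function is exact, for which no Borel policy wins from any of a cube of winning states, and for which the axioms of set theory, if consistent, do not decide whether the reach-avoid set has a volume.

Unlike undecidability theorems, the first two examples are not statements about algorithms. They exclude every Borel function, computable or not. To our knowledge they are the first such examples for linear dynamics with convex polyhedral data. Several ingredients are borrowed: the evaluation game of an inductive definition \cite{moschovakis1974}, the storage of a stack in the digits of a real number \cite{koiran1994}, the checking of a computation by an opponent \cite{chandra1981}, and big-$M$ inequalities \cite{bemporad1999}. The new step is to enforce the binary variables of those inequalities through the time at which the target is hit.

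Section~\ref{sec:problem} states the problem and Section~\ref{sec:main} the characterization. Section~\ref{sec:construction} describes the construction, Section~\ref{sec:limits} draws the consequences, and Section~\ref{sec:conclusion} concludes. All proofs are in the Appendix.

\section{Problem Formulation}
\label{sec:problem}

Consider the system $x_{t+1}=f(x_t,u_t,d_t)$ on $\R^n$, with control $u_t\in\cU$ and disturbance $d_t\in\cD$, where $\cU$ and $\cD$ are nonempty and compact. Given a target $\cT$ and a constraint $\cC$, a trajectory \emph{succeeds} if $x_t\in\cT$ and $x_0,\dots,x_t\in\cC$ for some $t\ge0$. The control moves first at each step. A \emph{non-anticipative strategy} $\phi$ thus chooses $d_t$ as a function of $u_0,\dots,u_t$. As in \cite{li2022}, the reach-avoid set is
\begin{equation*}
\begin{aligned}
\RA(\cT,\cC):=\{x_0:\ &\forall\phi\ \exists\mathbf{u}\text{ such that the trajectory}\\
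&\text{under }(\mathbf{u},\phi(\mathbf{u}))\text{ succeeds}\}.
\end{aligned}
\end{equation*}
For $\cC=\R^n$ it is the \emph{backward reachable set} of $\cT$.

For a given $x_0$, a \emph{policy} is a sequence of maps $u_t=\pi_t(d_0,\dots,d_{t-1})$. It \emph{wins} if the trajectory succeeds for every disturbance sequence, and it is \emph{Borel} if every $\pi_t$ is. When $f$ is continuous, every Borel state feedback, with or without memory, gives a Borel policy. We use the following standard fact.

\begin{lemma}\label{lem:lfp}
The set $\RA(\cT,\cC)$ is the least fixed point of
\begin{equation}\label{eq:G}
G(X):=\cC\cap\big(\cT\cup\{x:\exists u\,\forall d\ f(x,u,d)\in X\}\big).
\end{equation}
It is also the set of states from which some policy wins.
\end{lemma}

For $\cT=\{r>0\}$ and $\cC=\{c>0\}$, with $r$ and $c$ bounded and Lipschitz, the value function of \cite{li2022} with discount $\gamma\in(0,1)$ is the bounded solution of
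\begin{equation*}
V(x)=\min\big\{c(x),\max\{r(x),\gamma\max_u\min_d V(f(x,u,d))\}\big\}.
\end{equation*}
Theorem~1 of that paper states that $\RA(\cT,\cC)=\{V>0\}$.

\begin{problem}\label{prob}
Suppose that one of $\cT$ and $\cC$ is closed instead of open. Which sets can $\RA(\cT,\cC)$ be, and can a value function and a policy still be found for it?
\end{problem}

All our examples use the \emph{delay line}, whose state lists the last $N$ values of two scalar inputs:
\begin{equation}\label{eq:delay}
\begin{aligned}
x_t&=(u_{t-1},\dots,u_{t-N},d_{t-1},\dots,d_{t-N})\in\R^{2N},\\
\cU&=\cD=[0,1].
\end{aligned}
\end{equation}
The entries of $x_0$ are regarded as inputs at negative times. The system is linear, nilpotent and $1$-Lipschitz in the state, so it meets the Lipschitz condition of \cite{li2022} for every $\gamma<1$. A \emph{rational polytope} is a bounded set given by finitely many non-strict linear inequalities with rational coefficients. It is therefore closed and convex.

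\begin{definition}[Two classes of games]\label{def:classes}
A \emph{closed-target game} is a delay line for which $\cT$ is a rational polytope with nonempty interior and $\cC=\R^{2N}$. A \emph{closed-constraint game} is a delay line for which $\cT$ is a rational open half-space and $\cC$ is a rational polytope with nonempty interior.
\end{definition}

To describe the answer, let $I=[0,1)$. Every $y\in I$ has a unique binary expansion with infinitely many zeros. A relation on $I$ is \emph{decidable} if a Turing machine that reads the digits of its arguments always halts and decides it. A \emph{positive formula} is built from decidable relations and atoms $X(y_1,\dots,y_m)$ by $\wedge$, $\vee$ and quantifiers over $I$, where $X$ is a relation symbol. If $\theta$ is such a formula with $m$ free variables, the map $X\mapsto\{y\in I^m:\theta(y;X)\}$ is monotone. Let $X_\theta$ be its least fixed point.

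\begin{definition}[Inductive sets]
A set $S\subseteq I^k$ is \emph{inductive} if $S=\{s:\psi(s;X_\theta)\}$ for some positive formulas $\psi$ and $\theta$. It is \emph{analytical} if $\psi$ can be chosen without $X$.
\end{definition}

Reading the expansion $1^{a_0}0\,1^{a_1}0\cdots$ as $(a_0,a_1,\dots)$ identifies $I$ with $\mathbb{N}^{\mathbb{N}}$, and these are then the usual parameter-free classes \cite[Sec.~7C]{moschovakis2009}. The analytical sets are those definable in second-order arithmetic. They are closed under complements, and they include all sets that are semialgebraic over $\mathbb{Q}$ as well as some non-Borel sets. Fixing some of their coordinates at arbitrary values gives the \emph{projective} sets. These form a strict hierarchy, generated from the Borel sets by projection and complementation.

\section{A Characterization of Reach-Avoid Sets with One Closed Set}
\label{sec:main}

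In this section, we answer the first part of Problem~\ref{prob}. Lemma~\ref{lem:lfp} presents the reach-avoid set by an inductive definition, which bounds its complexity from above. Our main result is that both classes in Definition~\ref{def:classes} attain this bound. Write $Q_\eta:=[0,\eta)^{2N}$.

\begin{theorem}\label{thm:main}
For $k\ge0$ and $S\subseteq I^k$, the following are equivalent.
\begin{itemize}
\item[(a)] $S$ is inductive.
\item[(b)] There are a closed-target game with $N\ge k$ and a rational $\eta\in(0,1)$ such that
\begin{equation}\label{eq:main}
\RA(\cT,\cC)\cap Q_\eta=\eta\,\big(S\times I^{2N-k}\big).
\end{equation}
\item[(c)] The same holds for a closed-constraint game.
\item[(d)] $S=\{s\in I^k:a(s)\in\RA(\cT,\cC)\}$ for a rational affine map $a$ and a game in which $f$, $\cU$, $\cD$, $\cT$ and $\cC$ are semialgebraic over $\mathbb{Q}$.
\end{itemize}
In (b) and (c), the game and $\eta$ can be computed from formulas defining $S$.
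\end{theorem}

Condition (d) allows nonlinear and discontinuous dynamics and nonconvex sets. The theorem says that none of these produces a section that the convex delay line does not. Moreover, \eqref{eq:main} holds on a cube of full dimension, so the complexity is not confined to a lower-dimensional set of initial states.

\section{Constructing the Target and the Constraint}
\label{sec:construction}

In this section, we describe the games of Theorem~\ref{thm:main}. We pass through an auxiliary game whose rules are closed but not convex.

\begin{definition}[Polyhedral game]
A \emph{position} is a vector $z\in[0,4]^p$. Its \emph{label} $\ell(z)$ is its last coordinate, and it is \emph{final} if $\ell(z)=4$. The \emph{rule} $\Gamma\subseteq[0,4]^p\times[0,1]\times[0,4]^p$ is a finite union of rational polytopes. We require that $\ell(z')\in[0,2]\cup\{4\}$ whenever $(z,e,z')\in\Gamma$, and that $(z,e,z)\in\Gamma$ for every final $z$ and every $e\in[0,1]$.

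At position $z$, the disturbance announces $e\in[0,1]$ and the controller moves to some $z'$ with $(z,e,z')\in\Gamma$. The controller wins if a final position is reached. The disturbance wins all other plays, including those in which the controller cannot move.
\end{definition}

\begin{proposition}\label{prop:program}
For every inductive $S\subseteq I^k$, there is a polyhedral game with $p>k$, computable from formulas defining $S$, with the following property. From $z\in I^p$, the controller has a winning strategy if $z\in S\times I^{p-k}$, and the disturbance has one otherwise.
\end{proposition}

This is the usual evaluation game, adjusted so that all inequalities are non-strict. The main task is to remove the union from $\Gamma$. The controller will write each position into its input stream and follow it with the value $1$, which we call a mark. The distance between consecutive marks names the piece of $\Gamma$ that is being used.

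Extend $\Gamma$ to all $e\ge0$ by treating $e$ as $\min\{e,1\}$. The result is a finite union of closed rational polyhedra. Choose an even $g\ge2p$ large enough to list them, with repetitions if needed, as $P_{g/2+1},\dots,P_g$, and let $P_1,\dots,P_{g/2}$ be empty. Write $P_j=\{w:H_jw\le h_j\}$, using the inequality $0\le-1$ for the empty set. Put
\begin{equation*}
\eta:=\frac1{8g},\qquad N:=2g+p+1,
\end{equation*}
and fix a rational $M>0$ such that
\begin{equation}\label{eq:M}
H_jw<h_j+\tfrac M2\mathbf{1}\quad\text{for all $j$ and all }w\in[0,2/\eta]^{2p+1}.
\end{equation}
A time $\tau$ is a \emph{mark} if $u_\tau=1$. For every time $\tau$, define the \emph{block} and the \emph{announcement}
\begin{equation*}
z_\tau:=(u_{\tau-1},\dots,u_{\tau-p})/\eta,\qquad e_\tau:=d_\tau/\eta.
\end{equation*}
Thus $\eta z_0$ consists of the first $p$ coordinates of $x_0$, and $\ell(z_\tau)=u_{\tau-p}/\eta$. The \emph{link inequalities at $\tau$} are, for $j=1,\dots,g$,
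\begin{equation}\label{eq:link}
H_j(z_{\tau-j},e_{\tau-j},z_\tau)\le h_j+M(2-u_{\tau-j}-u_\tau)\mathbf{1}.
\end{equation}
They are linear in the inputs. If $\tau-j$ and $\tau$ are both marks, they require a move in $P_j$. If one of the two controls is at most $1/2$ and the other at most $1$, they hold automatically by \eqref{eq:M}.

The controller could evade these inequalities by never making a mark, and the requirement that a mark occur in every window of $g$ steps is not convex. We enforce it by letting the disturbance start a countdown. The target then remains available for only $g$ steps, during which the recent controls pass, one by one, through a coordinate of the state that the target inspects. Throughout, we write $\sigma:=t-g$ for the time inspected in $x_t$.

\subsection{Closed Target}

Let $E_t:=d_{t-1}+\dots+d_{t-g-1}$. We define $\cT$ by declaring that $x_t\in\cT$ if $x_t\in[0,2]^{2N}$ and
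\begin{subequations}\label{eq:T}
\begin{align}
&u_\sigma\ge1,\label{eq:T1}\\
&\tfrac12-\tfrac18\ell(z_\sigma)\le E_t\le g+\tfrac12,\label{eq:T2}\\
&\text{\eqref{eq:link} holds at }\tau=\sigma,\dots,t-1.\label{eq:T3}
\end{align}
\end{subequations}
While the disturbance is small, \eqref{eq:T2} can be met in a legal play only by a final block. The disturbance can also block the target forever by holding $E_t$ above $g+1/2$. On the way there, however, it must leave \eqref{eq:T2} satisfied for $g$ consecutive steps.

\subsection{Closed Constraint}

Here it is convenient to take $\cU=\cD=[0,3/2]$. Multiplying all states, sets and $\eta$ by $2/3$ afterwards restores \eqref{eq:delay}. The target is the open half-space
\begin{equation}\label{eq:H}
u_\sigma+d_\sigma+d_{\sigma+1}+\dots+d_{\sigma+g-1}>\tfrac{11}8 .
\end{equation}
Let $\kappa_1=0$ and $\kappa_2=\dots=\kappa_g=1$. We declare that $x_t\in\cC$ if $x_t\in[0,2]^{2N}$ and
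\begin{subequations}\label{eq:C}
\begin{align}
&d_{\sigma-1}\le\tfrac38,\label{eq:C1}\\
&u_{\sigma-1}\le1,\text{ and \eqref{eq:link} holds at }\tau=\sigma-1,\label{eq:C2}\\
&u_\sigma\le1+\tfrac18\ell(z_{\sigma-j})+\kappa_j(1-u_{\sigma-j}),\quad 1\le j\le g.\label{eq:C3}
\end{align}
\end{subequations}
Any disturbance above $3/8$ now starts the countdown. Its excess over $3/8$ is the tolerance with which \eqref{eq:H} tests for a mark. Since the disturbance may choose this tolerance as small as it likes, an open target enforces an exact equality.

\begin{proposition}\label{prop:convex}
The sets defined by \eqref{eq:T} and \eqref{eq:C} are rational polytopes with nonempty interior. In either construction, let $x_0\in Q_\eta$. If the controller has a winning strategy in the polyhedral game from $z_0$, then $x_0\in\RA(\cT,\cC)$. If the disturbance has one, then $x_0\notin\RA(\cT,\cC)$.
\end{proposition}

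\begin{remark}
Trajectories from $Q_\eta$ meet the target \eqref{eq:T} only on its boundary, as with a terminal equality constraint. If $\{r>0\}$ is the interior of $\cT$ and $c\equiv1$, the value function of \cite{li2022} is identically zero on $Q_\eta$. Every inductive set therefore occurs as the pattern of winners within the zero level set of that function.
\end{remark}

\section{Limits on Value Functions, Policies and Volumes}
\label{sec:limits}

In this section, we answer the second part of Problem~\ref{prob}. Each of the next three theorems holds both for closed-target games and for closed-constraint games.

\begin{theorem}[No exact value function]\label{thm:value}
There is a game whose reach-avoid set is not projective, and in particular not Borel. It is therefore not of the form $\{x:W(x)\in B\}$ for any Borel function $W:\R^{2N}\to\R^m$ and Borel set $B$.
\end{theorem}

Borel functions include all neural networks and are closed under pointwise limits of sequences. Hence value iteration with Borel iterates, refinement of a grid, annealing of the discount, and any combination of these all fail to be exact. One might still hope for a good policy, or for exactness up to a null set. The next two results address these hopes.

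\begin{theorem}[No Borel policy]\label{thm:policy}
There are a game and $\eta>0$ such that $Q_\eta\subseteq\RA(\cT,\cC)$, but no Borel policy wins from any state of $Q_\eta$. Under the axiom of constructibility, there is such a game in which no universally measurable policy wins from any state of $Q_\eta$.
\end{theorem}

In these games a state that is winning within a fixed horizon has a semialgebraic winning policy, by semialgebraic selection. The backward recursion $G^k(\emptyset)$, $k=1,2,\dots$, therefore misses the whole winning cube of Theorem~\ref{thm:policy}. The second assertion shows that universally measurable policies, the standard remedy in stochastic control \cite{bertsekas1978}, cannot be proved sufficient here.

\begin{theorem}[Volume]\label{thm:volume}
(i) There is an algorithm that turns a sentence of second-order arithmetic into a game and a rational $\eta>0$ such that $Q_\eta$ is contained in the reach-avoid set if the sentence is true, and is disjoint from it otherwise. Consequently, no function of the data that is definable in second-order arithmetic estimates the winning fraction of $Q_\eta$ with error less than $1/2$ on all these games.

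(ii) One can compute a game such that, if ZFC is consistent, the Lebesgue measurability of its reach-avoid set is neither provable nor refutable in ZFC.
\end{theorem}

The estimators excluded by (i) include every algorithm followed by a fixed finite number of limits. We close with the circumstances in which these phenomena cannot occur.

\begin{proposition}\label{prop:tame}
Let $f$, $r$ and $c$ be continuous, and put
\begin{equation*}
\begin{aligned}
\mathcal{O}_\epsilon&:=\RA(\{r>\epsilon\},\{c>\epsilon\}),\\
\mathcal{K}_\epsilon&:=\RA(\{r\ge\epsilon\},\{c\ge\epsilon\}).
\end{aligned}
\end{equation*}
Then $\mathcal{O}_\epsilon$ is open, and $\mathcal{K}_\epsilon\setminus\mathcal{O}_\epsilon$ is Lebesgue null for all but countably many $\epsilon\in\R$. If $\cD$ is finite, every $\mathcal{K}_\epsilon$ is a countable union of closed sets.
\end{proposition}

Thus the method of \cite{li2022} extends to closed sets up to a null set at a generic level, and Theorem~\ref{thm:volume} shows that the word ``generic'' cannot be removed. The last assertion shows that the interior points of the disturbance interval are essential in Theorem~\ref{thm:value}.

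\section{Conclusion}
\label{sec:conclusion}

We asked whether the exact discounted solution of the infinite-horizon reach-avoid game extends beyond open sets. It does not, for any Borel value function. With one closed convex polytope, a linear delay line realizes every inductive set, and no semialgebraic game with rational data realizes more. Winning policies can be necessarily non-Borel, and the existence of a volume can be independent of ZFC. We have not tried to minimize the dimension, and we do not know the smallest one in which a linear game with convex polyhedral data has a non-Borel reach-avoid set.

\section*{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:lfp}]
Let $W$ be the least fixed point of $G$, and $W'$ the set of states from which a policy wins. Choosing a winning policy at each successor shows that $G(W')\subseteq W'$, so $W\subseteq W'$. Playing a winning policy against $\phi$ defines a successful $\mathbf{u}$ recursively, so $W'\subseteq\RA(\cT,\cC)$. Finally, a state in $\cC\setminus W$ is not in $\cT$, and there every control has a reply that keeps the state outside $W$. These replies form a non-anticipative strategy against which no trajectory starting outside $W$ succeeds. Hence $\RA(\cT,\cC)\subseteq W$.
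\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:program}]
Let $S=\{s:\psi(s;X_\theta)\}$.

\emph{Step 1: a program.} A program has registers $y\in I^{p-1}$ and finitely many lines. Each line names its successors and holds one of the following instructions:
\begin{itemize}
\item \emph{assign} $y\gets a(y)$, where $a$ is a rational affine map of $I^{p-1}$ into itself;
\item \emph{pop} $y_i$: with $b$ the first digit of $y_i$, set $y_i\gets2y_i-b$ and go to one of two lines according to $b$;
\item \emph{branch}: a designated player picks one of two lines;
\item \emph{load} $y_i$: a designated player overwrites $y_i$ by any element of $I$;
\item \emph{accept} or \emph{reject}, which end the play.
\end{itemize}
The controller wins exactly when the program accepts.

The assignment $y_i\gets(y_i+b)/2$ pushes a digit, so a register is a stack. Two registers, once cleared, simulate the work tape of a Turing machine, and popping other registers reads their digits. Every decidable relation is therefore evaluated by a routine without branches or loads that accepts if the relation holds and rejects otherwise.

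Give each variable its own register, with the free variables of $\psi$ in $y_1,\dots,y_k$. Give each occurrence of a subformula of $\psi$ or $\theta$ its own line. A disjunction is a branch of the controller, and an existential quantifier is a load of the controller. Conjunctions and universal quantifiers are treated likewise for the disturbance. A decidable atom starts its routine. An atom $X(\cdots)$ copies its arguments simultaneously into the free variables of $\theta$ and goes to the line of $\theta$. We claim the following for every subformula $\chi$.
\begin{itemize}
\item[$(\ast)$] From the line of $\chi$ with registers $y\in I^{p-1}$, the controller has a winning strategy if $\chi(y;X_\theta)$ is true, and the disturbance has one if it is false.
\end{itemize}
Only the free variables of $\chi$ matter, since every other register is overwritten before it is used. Let $W$ be the set of values of the free variables of $\theta$ from which the controller wins at the line of $\theta$. By induction on $\chi$, the controller wins at the line of $\chi$ if and only if $\chi(y;W)$ holds. Taking $\chi=\theta$ shows that $W$ is a fixed point. Thus $X_\theta\subseteq W$, and positivity gives the first half of $(\ast)$. If $\chi(y;X_\theta)$ is false, the disturbance can keep the current subformula false. This persists through the atoms $X(\cdots)$ because $X_\theta$ is a fixed point. The program then never accepts.

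\emph{Step 2: closing the rules.} After each pop of $y_i$, and each load of $y_i$ by the controller, insert a branch at which the disturbance either continues or goes to a new \emph{audit line} for $y_i$. Give all lines distinct rational labels in $(1,2]$. Besides the repetition of final positions, $\Gamma$ consists of the following moves from $z=(y,\ell)$ with $y\in[0,1]^{p-1}$. Registers that are not mentioned stay unchanged, and the label passes to the appropriate successor.
\begin{itemize}
\item If $\ell\in[0,1]$, go to the line of $\psi$.
\item At an assignment, set $y'=a(y)$.
\item At a pop, choose any $b\in\{0,1\}$ with $y_i'=2y_i-b\in[0,1]$.
\item At a branch of the controller, take either line. At a branch of the disturbance, the first line is allowed if $e\le1/2$ and the second if $e\ge1/2$.
\item At a load of the controller, choose any $y_i'\in[0,1]$. At a load of the disturbance, set $y_i'=e$; if $e=1$, a move to label $4$ is also allowed.
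\item At the audit line for $y_i$, a move to label $4$ is allowed if $y_i\le1/2$, and staying with $y_i'=2y_i-1$ is allowed if $y_i\ge1/2$.
\item At accept, move to label $4$. At reject, there is no move.
\end{itemize}
This is a finite union of rational polytopes. The controller can win an audit if and only if $y_i<1$. A pop, or a load of the controller, departs from the program exactly when it produces $y_i'=1$.

A winning strategy of the controller in the program thus remains winning. It passes every audit, and it wins at once if the disturbance loads $1$. A winning strategy of the disturbance also remains winning, if the disturbance announces $0$ or $1$ at its branches and audits exactly when $y_i=1$. Hence $(\ast)$ holds in the polyhedral game. From $z\in I^p$ the first move leads to the line of $\psi$, and the proposition follows.
\end{proof}

We next isolate the disturbance's half of Proposition~\ref{prop:convex}. Fix $x_0\in Q_\eta$. All inputs at negative times then lie in $[0,\eta)$, so no negative time is a mark. A time $t\ge0$ is a \emph{foul} if one of the following holds:
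\begin{itemize}
\item[(F1)] none of $t-g+1,\dots,t$ is a mark;
\item[(F2)] $t$ is a mark, the previous mark $\tau$ satisfies $t-\tau\le g$, and $(z_\tau,e_\tau,z_t)\notin P_{t-\tau}$;
\item[(F3)] $u_t>1$, which is possible only in the closed-constraint construction.
\end{itemize}
Let $t_0$ be the first foul, with $t_0=\infty$ if there is none. If $t_0>0$, then $0$ is a mark, and the blocks at the marks before $t_0$ form a legal play of the polyhedral game from $z_0$.

\begin{lemma}\label{lem:punish}
Let $\delta$ be any strategy of the disturbance in the polyhedral game. In either construction there is a non-anticipative strategy $\phi_\delta$ with two properties.
\begin{itemize}
\item[(i)] Before $t_0$, it plays $\eta e$ at each mark, where $e$ is the announcement of $\delta$, and it plays $0$ at all other times.
\item[(ii)] If no mark before $t_0$ has a final block, the trajectory does not succeed.
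\end{itemize}
\end{lemma}

\begin{proof}
Whether $t$ is a foul is known before $d_t$ is chosen, so the strategies below are non-anticipative. Property (i) defines $\phi_\delta$ before $t_0$. Assume the hypothesis of (ii). Then $d_\tau\le\eta$ for all $\tau<t_0$, and $\ell(z_\tau)\le2$ at all marks $\tau<t_0$.

\emph{Closed target.} Play $d_t=1$ for all $t\ge t_0$. There are three ranges of $t$.

Let $t\le t_0$. Then $E_t\le(g+1)\eta<1/4$. If \eqref{eq:T1} holds, $\sigma$ is a mark before $t_0$, so \eqref{eq:T2} requires $E_t\ge1/4$ and fails.

Let $t_0<t\le t_0+g$, so that $t_0-g+1\le\sigma\le t_0\le t-1$. After (F1), condition \eqref{eq:T1} fails. After (F2), condition \eqref{eq:T3} fails at $\tau=t_0$.

Let $t>t_0+g$. Then $E_t=g+1$, and \eqref{eq:T2} fails.

\emph{Closed constraint.} If (F2) or (F3) holds at $t_0$, play $0$ from $t_0$ on. Then \eqref{eq:C2} fails at $\sigma=t_0+1$. If only (F1) holds at $t_0$, then $u_\tau<1$ for $t_0-g+1\le\tau\le t_0$. Let $\epsilon>0$ be the least of $1/8$ and these $g$ numbers $1-u_\tau$. Play the \emph{challenge} $d_{t_0}=3/8+\epsilon$, and $0$ afterwards. Then \eqref{eq:C1} fails at $\sigma=t_0+1$. In every case, it remains to show that $x_t\notin\cT\cap\cC$ when $\sigma\le t_0$.

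Suppose first that the sum in \eqref{eq:H} contains no challenge, so that its disturbance terms add up to at most $g\eta=1/8$. It suffices to show that $x_t\in\cC$ implies $u_\sigma\le5/4$. This is clear for $\sigma<0$. For $\sigma=0$, it follows from \eqref{eq:C3} with $j=1$, since $\ell(z_{-1})<1$. For $0<\sigma\le t_0$, the time $\sigma-1$ is not a foul, so some $\sigma-j$ with $1\le j\le g$ is a mark before $t_0$. For this $j$, \eqref{eq:C3} gives $u_\sigma\le1+2/8$.

Suppose next that the sum contains the challenge, so that $t_0-g+1\le\sigma\le t_0$. If $\sigma\ge0$, the other disturbance terms vanish, because this window has no marks. The left side of \eqref{eq:H} is then $u_\sigma+3/8+\epsilon\le11/8$. If $\sigma<0$, it is at most $\eta+g\eta+1/2<11/8$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:convex}]
All conditions are rational and linear, and they involve only inputs at times $t-2g-p-1=t-N$ to $t-1$. They thus define polytopes in $\R^{2N}$. By \eqref{eq:M}, all inequalities defining the closed target are strict when $u_\sigma=9/8$, the other controls are $1/8$, and the disturbances are $1/2$. All inequalities defining the closed constraint are strict when every coordinate is $1/4$.

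If $\delta$ is winning for the disturbance from $z_0$, the hypothesis of Lemma~\ref{lem:punish}(ii) holds for every control sequence. Hence $x_0\notin\RA(\cT,\cC)$.

Now suppose that the controller has a winning strategy from $z_0$. We build a winning policy. Set $u_0=1$. After a mark $\tau$, let $z'$ be the reply of the strategy to $\min\{e_\tau,1\}$, and choose $j$ with $(z_\tau,e_\tau,z')\in P_j$. Then $p\le g/2<j\le g$. Write $\eta z'$ into the $p$ controls preceding time $\tau+j$, so that $z_{\tau+j}=z'$. Play $0$ at the other intermediate times, and set $u_{\tau+j}=1$. When a final position is reached, repeat it once.

For every disturbance sequence, this gives finitely many marks $0=\tau_0<\dots<\tau_m$, of which the last two have final blocks. All other controls up to time $\tau_m$ are at most $4\eta\le1/2$. We record two facts.
\begin{itemize}
\item[(A)] The link inequalities hold at every $\tau\le\tau_m$ at which they are defined. If $\tau-j$ and $\tau$ are both marks, they are consecutive, since gaps exceed $g/2$, and the move lies in $P_j$. Otherwise $2-u_{\tau-j}-u_\tau\ge1/2$ and \eqref{eq:M} applies.
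\item[(B)] For $0\le b\le\tau_m$, one of $b-g+1,\dots,b$ is a mark.
\end{itemize}

\emph{Closed target.} Play $0$ after $\tau_m$. Then (A) extends to all $\tau$, so \eqref{eq:T3} always holds. If $E_{\tau_m+g}\le g+1/2$, then $x_{\tau_m+g}\in\cT$, because $\ell(z_{\tau_m})=4$.

Otherwise, let $t^*\le\tau_m+g$ be the first time with $E_{t^*}>g+1/2$. Since $E_t<t+1/4$, we have $t^*\ge g+1$. Since $|E_{t+1}-E_t|\le1$,
\begin{equation*}
\tfrac12<E_t\le g+\tfrac12\qquad\text{for }t^*-g\le t\le t^*-1 .
\end{equation*}
By (B) with $b=t^*-g-1$, the time $\sigma=t-g$ is a mark for one of these $t$. For that $t$ we have $x_t\in\cT$.

\emph{Closed constraint.} Play $u_{\tau_m+1}=3/2$, and $0$ afterwards. Condition \eqref{eq:C2} holds for all $\sigma\le\tau_m+1$, by (A). Condition \eqref{eq:C3} holds for $\sigma\le\tau_m$, since its right side is at least $1$. For $\sigma=\tau_m+1$, we check that the right side is at least $3/2$. Gaps exceed $g/2$, so the only possible marks among $\sigma-g,\dots,\sigma-1$ are $\tau_{m-1}$ and $\tau_m$, and their blocks have label $4$. At every other time $\sigma-j$ in this range, $j\ge2$ and $u_{\sigma-j}\le1/2$. Thus only \eqref{eq:C1} can fail for $\sigma\le\tau_m+1$.

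If $d_\tau\le3/8$ for all $\tau\le\tau_m$, the trajectory stays in $\cC$ through $\sigma=\tau_m+1$, where \eqref{eq:H} holds because $3/2>11/8$. Otherwise, let $b\in[0,\tau_m]$ be the first time with $d_b>3/8$. The trajectory stays in $\cC$ for all $\sigma\le b$. By (B), some $\sigma\in[b-g+1,b]$ is a mark. There the left side of \eqref{eq:H} is at least $1+d_b>11/8$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $x_0\in Q_\eta$, the block $z_0$ lies in $I^p$ and consists of the first $p$ coordinates of $x_0/\eta$. Propositions~\ref{prop:program} and~\ref{prop:convex} therefore show that (a) implies (b) and (c), and every step of the construction is effective. Each of (b) and (c) implies (d), with $a(s)=(\eta s,0)$.

Assume (d). Transport all real coordinates to $(0,1)$ by the semialgebraic bijection $x\mapsto\frac12+\frac{x}{2+2|x|}$, and denote the transported objects by primes. By Lemma~\ref{lem:lfp}, the transported reach-avoid set is $X_\theta$, where $\theta(y;X)$ is
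\begin{equation*}
\begin{aligned}
y\in\cC'\wedge\big[y\in\cT'\vee\exists v\,\big(&v\in\cU'\wedge\forall w\,\big(w\notin\cD'\ \vee\\
&\exists\bar y\,(\bar y=f'(y,v,w)\wedge X(\bar y))\big)\big)\big].
\end{aligned}
\end{equation*}
The relations other than $X$ are semialgebraic over $\mathbb{Q}$, hence analytical, so $\theta$ can be written as a positive formula. Then $S$ is defined by $\exists y\,(y=a(s)'\wedge X_\theta(y))$, which gives (a).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:value}]
The inductive sets have universal members \cite[Sec.~7C]{moschovakis2009}. In particular, there is an inductive $S\subseteq I^2$ such that every projective subset of $I$ equals $\{s:(s,\alpha)\in S\}$ for some $\alpha\in I$. Apply Theorem~\ref{thm:main} to $S$. If the reach-avoid set belonged to some level of the projective hierarchy, then by \eqref{eq:main} so would all these sections. This contradicts the strictness of the hierarchy. The last assertion holds because $W^{-1}(B)$ is Borel.
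\end{proof}

The remaining two theorems use a result of G\"odel: a fixed formula of second-order arithmetic defines a set $S_L\subseteq I^2$ which, under the axiom of constructibility, is a well-ordering of $I$ of type $\omega_1$ and is not Lebesgue measurable \cite[Ch.~25]{jech2003}.

\begin{proof}[Proof of Theorem~\ref{thm:policy}]
Let $S\subseteq I^m$ be analytical, and let $\psi^+$ and $\psi^-$ be formulas without $X$ defining $S$ and its complement. Apply the construction, with $k=0$, to the true sentence
\begin{equation*}
\psi:=\forall\alpha_1\cdots\forall\alpha_m\,\big(\psi^+(\alpha)\vee\psi^-(\alpha)\big).
\end{equation*}
Then $Q_\eta\subseteq\RA(\cT,\cC)$. Suppose that a policy $\pi$ wins from some $x_0\in Q_\eta$.

Denote the successive positions of the polyhedral game by $z^0,z^1,\dots$. For $\alpha\in I^m$, let $\delta_\alpha$ announce $0,\alpha_1,\dots,\alpha_m,0$ in the first $m+2$ rounds. In a legal play, none of $z^0,\dots,z^{m+2}$ is then final, and $z^{m+2}$ is at the line of $\psi^+$ or of $\psi^-$, with $\alpha$ in the registers. If that disjunct is false, let $\delta_\alpha$ continue with the winning strategy given by $(\ast)$. Otherwise let it continue arbitrarily.

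The trajectory of $\pi$ against $\phi_{\delta_\alpha}$ succeeds. By Lemma~\ref{lem:punish}(ii), a final block occurs at a mark before the first foul. Hence the first $m+3$ marks precede any foul and occur by time $(m+2)g$, and the block at the last of them is at the line of the true disjunct. Its label tells whether $\alpha\in S$.

Before that mark, by Lemma~\ref{lem:punish}(i), the disturbance follows a simple rule. It plays $\eta\alpha_i$ at the $(i+1)$st mark, for $1\le i\le m$, and $0$ otherwise. This rule is Borel in $(\alpha,u_0,\dots,u_t)$. If $\pi$ is Borel, induction on $t$ shows that the controls it produces against this rule are Borel functions of $\alpha$. So is the label at the $(m+3)$rd mark, and therefore $S$ is Borel. Choosing an analytical non-Borel $S$ proves the first assertion.

Universally measurable maps are closed under composition \cite[Ch.~7]{bertsekas1978}. The same argument thus shows that $S$ is universally measurable if $\pi$ is. Choosing $S=S_L$ proves the second assertion.
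\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:volume}]
(i) Apply Theorem~\ref{thm:main} with $k=0$ to the given sentence. The winning fraction of $Q_\eta$ is $1$ if the sentence is true and $0$ if it is false. Comparing a definable estimate of error less than $1/2$ with the threshold $1/2$ would define the truth of second-order arithmetic within second-order arithmetic. This contradicts Tarski's undefinability theorem.

(ii) Compute the game from the formula for $S_L$. It is one finite list of rational numbers, and ZFC proves \eqref{eq:main} for it. Under the axiom of constructibility, which is consistent if ZFC is, the set $S_L\times I^{2N-2}$ is not measurable, by Fubini's theorem. Neither, then, is the reach-avoid set.

On the other hand, Krivine \cite{krivine1969} proved that if ZFC is consistent, it has a model in which every ordinal-definable set of reals is Lebesgue measurable. This carries over to $\R^{2N}$ by interleaving digits. The reach-avoid set is definable without parameters, so it is measurable in that model.
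\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:tame}]
Suppose that the target and the constraint are open. Since $f$ is continuous and $\cD$ is compact, $G$ maps open sets to open sets and commutes with increasing unions of open sets. Its least fixed point is therefore the open set $\bigcup_kG^k(\emptyset)$.

Let $\mu$ be the standard Gaussian measure. For $\epsilon'<\epsilon$ we have $\mathcal{O}_\epsilon\subseteq\mathcal{K}_\epsilon\subseteq\mathcal{O}_{\epsilon'}$. The monotone function $\epsilon\mapsto\mu(\mathcal{O}_\epsilon)$ is continuous outside a countable set. At a point of continuity, $\mathcal{K}_\epsilon\setminus\mathcal{O}_\epsilon$ is $\mu$-null, hence Lebesgue null.

If the target and the constraint are closed, $G$ maps closed sets to closed sets, because $\cU$ is compact. If $\cD$ is finite, $G$ commutes with all increasing unions. Then $\mathcal{K}_\epsilon=\bigcup_kG^k(\emptyset)$ is a countable union of closed sets.
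\end{proof}

\end{document}
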